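# HOW MUCH OF A CHANGE POINT SURVIVES POOLING: OPTIMAL RATES ACROSS CHANGE MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context change-point localization compresses each sequence to a short vector and combines these vectors by uniform attention. We ask what is lost when the sequence itself is read through pooling, as in uniform, bidirectional linear, or latent-query attention. An unrestricted estimator locates a fixed change among $T$ observations to within $O(1)$ time steps. We prove that with $L$ pooling layers of polylogarithmic width, the optimal error is $T^{\beta^L+o(1)}$, where $\beta\le 1/2$ is determined by the ROC curve of the change. The lower bound allows arbitrary features, any commutative pooling operation, and any number of demonstrations. Averaging alone always has exponent $1/2$. For Gaussian changes, other pooling operations improve this exponent exactly when the variance in some direction changes by a factor greater than two. Below that threshold, we determine the risk up to constants at every fixed depth and across widths. The least information loss of a fixed-dimensional pooling encoder is then of order $T^{-2+2^{1-L}}$.

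## 1 INTRODUCTION

A learned localization rule can use only what its encoder retains. In the In-Context Change-Point Localization (ICCP) framework of Anonymous (2027), every sequence is mapped to a vector whose dimension does not grow with its length $T$. Uniform attention then pools the solved demonstrations. The cost of the encoding enters their risk bound as a term $\varepsilon^2_{\rm seq}(p,T)$, which they bound above through a pilot estimator but do not bound below.

Their implementation pools across tasks, but uses full attention, at quadratic cost, across time. Could pooling serve across time as well, and would the best pooling operation depend on the change mechanism? We answer both questions. Our contributions are:

1. We determine the optimal error exponent of pooling networks as a function of depth, width, and mechanism. Either sums or maxima attain it, and we identify which.
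2. For light-tailed likelihood ratios, we match upper and lower bounds up to constants. We also find the depth needed for bounded error, up to an additive constant.
3. We deduce the exact order of $\varepsilon_{\rm seq}$ for pooling encoders, uniformly in the context length.

Section 3 defines the model, Section 4 states the results, and Section 5 applies them to specific mechanisms. The appendices contain the proofs.

## 2 RELATED WORK

**Change-point analysis.** Bounded localization error for a fixed change is classical (Hinkley, 1970); Verzelen et al. (2023) give sharp nonasymptotic results for Gaussian means. Repeated refinement of a pilot estimate appears in multistage sampling (Lan et al., 2009) and in optimistic search, which uses $O(\log T)$ adaptive CUSUM evaluations (Kovács et al., 2024). In our model every layer sees every observation, and the restriction concerns how observations are combined.

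**Limits of efficient attention.** Sanford et al. (2024) use pointer chasing to bound the depth of kernel attention on the $k$-hop task. Kozachinskiy et al. (2026) show that unmasked linear attention can outperform masked linear attention on indexing. These results concern discrete tasks. Ours concern statistical risk, give matching rates, and separate the two architectures in the opposite direction.

**Streaming and information inequalities.** Commutative aggregation is a standard model of distributed computation (Feldman et al., 2010). Iterated square roots also govern selection in randomly ordered streams (Chakrabarti et al., 2008; Guha & McGregor, 2009), and we likewise use round elimination (Miltersen et al., 1998). A lower bound for time-ordered streams cannot give our results, since one CUSUM pass with $O(\log T)$ bits has bounded error. We instead exploit commutativity. Our proof combines the score averaging of Stam (1959) with a sum of information over scales, an idea from Braverman et al. (2020). For groups, we use the entropy increments of Kaimanovich & Vershik (1983).

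## 3 POOLED CHANGE-POINT LOCALIZATION FRAMEWORK

### 3.1 Task Formulation

**Definition 3.1 (Change-point task).** Fix $\kappa\in(0,1/2)$ and distinct laws $P,Q$ on a standard Borel space $\mathcal X$, with overlap $\theta_0:=(P\wedge Q)(\mathcal X)>0$. Draw $\tau$ uniformly from $J_T:=\mathbb Z\cap[\kappa T,(1-\kappa)T]$. Given $\tau$, the observations $X_1,\dots,X_T$ are independent, with law $P$ for $t\le\tau$ and $Q$ for $t>\tau$.

### 3.2 Pooling Architecture

**Definition 3.2 (Pooling network).** A network of depth $L$ and width $B$ bits has commutative monoids $(G_l,\oplus)$ with $|G_l|\le 2^B$. It computes

$$S_l=\bigoplus_{t=1}^T\phi_{l,t}(X_t,S_1,\dots,S_{l-1},\omega)\quad(l=1,\dots,L),\qquad \widehat\tau=\rho(S_1,\dots,S_L,\omega).$$

The maps $\phi_{l,t}$ and $\rho$ are arbitrary measurable functions and may depend on $(P,Q)$. The shared randomness $\omega$ is independent of the task. The network is *additive* if every $G_l$ is a group.

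The dependence on $t$ permits any positional encoding. Residual connections and tokenwise feedforward maps are absorbed into $\phi_{l,t}$. Uniform attention and bidirectional linear attention are additive, since their tokens interact only through global sums. Max pooling and softmax attention from latent queries use other monoids.

Proposition A.1 shows that $d$ real-valued pooled coordinates with Hölder maps fit this definition with $B=O(d\log T)$. Full token-to-token attention and causal masks fall outside it.

### 3.3 Risk and Mechanism Exponent

Let $e_L(T,B)$ be the infimum of $\{\mathbb E(\widehat\tau-\tau)^2\}^{1/2}$ over pooling networks, and let $e_L^+(T,B)$ be the infimum over additive ones. The corresponding normalized ICCP risk is $e_L^2/T^2$. Define the two-sided ROC curve

$$\Phi(\epsilon):=\sup\{\max(Pf,Qf):\ 0\le f\le1,\ \min(Pf,Qf)\le\epsilon\}.$$

**Assumption 3.3 (Regular ROC curve).** The limit $\beta_0:=\lim_{\epsilon\downarrow0}\log\Phi(\epsilon)/\log\epsilon\in[0,1]$ exists.

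Throughout, $T$ is sufficiently large. Constants $c,C,C_0$ may depend on $P,Q,\kappa$, on auxiliary exponents, and on $L$ when the depth is fixed. They never depend on $T$ or $B$.

## 4 RISK ANALYSIS FOR POOLED LOCALIZATION

### 4.1 Optimal Exponent: Sums and Maxima

Write $F_L(s):=\max\{1,\ T^{s^L}B^{-(s+s^2+\dots+s^L)}\}$.

**Theorem 4.1 (Exponent of a change mechanism).** *Suppose that Assumption 3.3 holds, and let $\beta:=\min(\beta_0,1/2)$. For fixed $L\ge1$, uniformly over $C_0\log^2T\le B\le T$,*

$$e_L(T,B)=T^{o(1)}F_L(\beta),\qquad e_L^+(T,B)=T^{o(1)}F_L(1/2).$$

*Sum pooling attains the first rate when $\beta_0\ge1/2$, and coordinatewise max pooling attains it when $\beta_0<1/2$. The second rate does not require Assumption 3.3.*

The exponents correspond to two ways of searching an interval of length $n$. A count fluctuates by $\sqrt n$. A suitable event of probability $1/n$ on one side of the change occurs within about $n^{\beta_0}$ steps on the other. The theorem shows that no choice of features or pooling operation improves on repeating the better of these two searches.

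### 4.2 Sharp Risk: Depth and Width

Let $\psi(u):=1+u\log(2+u)$.

**Theorem 4.2 (Risk up to constants).** *Suppose that $\beta_0>1/2$ and $C_0\log T\le B\le T$. Put $m:=B/\log T$.*

*(i) For fixed $L\ge1$,*

$$e_L(T,B)^2\asymp e_L^+(T,B)^2\asymp\psi\!\left(\frac{(mT)^{2^{1-L}}}{mB}\right).$$

*In particular, $e_L\asymp T^{2^{-L}}$ when $B\asymp\log T$.*

*(ii) For every sufficiently large constant $M$, the least depth with $e_L(T,B)\le M$ is*

$$\log_2\frac{\log T}{\log B}+O(1).$$

For comparison, one *causally masked* uniform-attention layer supplies all prefix counts. One max pooling then returns the CUSUM estimator, whose error is $O(1)$ (Remark D.2). At fixed dimension, removing the mask therefore raises the required depth from at most two to $(1+o(1))\log_2\log T$.

### 4.3 Sequence Information Loss

Consider an ICCP prompt $\mathcal P^k$ with $k$ solved tasks and one query. Given a shared latent type, each task independently draws $(P,Q)$ from a fixed finite list and then follows Definition 3.1. A pooling encoder replaces each sequence by the states $(S_1,\dots,S_L)$ of one deterministic network, which is not told the pair. Write $\mathcal P^k_{\rm enc}$ for the encoded prompt, with its context labels retained. The information loss of Anonymous (2027, Eq. 4) is

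$$\varepsilon^2_{\rm seq}(p,T)=\max_{1\le k\le p}T^{-2}\,\mathbb E\big\{\mathbb E[\tau\mid\mathcal P^k]-\mathbb E[\tau\mid\mathcal P^k_{\rm enc}]\big\}^2.$$

**Corollary 4.3 (Loss at fixed dimension).** *Suppose that every listed pair has $\beta_0>1/2$. Fix $L\ge1$ and a sufficiently large $C_1$. Over encoders of depth $L$ and width $C_1\log T$,*

$$\inf\varepsilon^2_{\rm seq}(p,T)\asymp T^{-2+2^{1-L}},\qquad\text{uniformly in }p.$$

The Bayes risk given the raw prompt is $O(T^{-2})$. The encoding loss thus dominates it at every fixed depth, whatever the amount of pretraining or context.

## 5 EXAMPLES ACROSS CHANGE MECHANISMS

Let $P,Q$ be Gaussian with nonsingular covariances $\Sigma_0,\Sigma_1$. Let $\lambda\ge1$ be the largest eigenvalue of either $\Sigma_0^{-1}\Sigma_1$ or its inverse. Then $\beta_0=1/\lambda$ (Section A.2), so the phase transition occurs at $\lambda=2$. The same ratio marks a transition in sparse mixture detection (Cai et al., 2011).

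Table 1: Optimal error at depth $L$ and width $C_0\log^2T$, up to factors $T^{o(1)}$.

| Change | Additive pooling | Any pooling |
|---|---|---|
| Gaussian, $\lambda\le2$ (including all mean shifts) | $T^{2^{-L}}$ | $T^{2^{-L}}$ |
| Gaussian, $\lambda>2$ | $T^{2^{-L}}$ | $T^{\lambda^{-L}}$ |
| $\mathrm{Unif}[0,1]$ to $\mathrm{Unif}[0,2]$ | $T^{2^{-L}}$ | $1$ |

The three mechanisms simulated by Anonymous (2027) all have $\lambda\le1.6$. Given the task parameters, their trends can be absorbed into the features. The lower bounds of Theorem 4.2 therefore apply to any pooling replacement for their full-attention encoder.

## 6 CONCLUSION

Each pooling layer raises the remaining uncertainty to a power set by the change mechanism, and sums or maxima achieve the best power. Our results concern fixed changes with independent observations. They describe the best encoders and do not assert that training finds them. Shrinking changes, and rates up to constants when $\beta_0\le1/2$, remain open.

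---

**Appendix organization.** Appendix A treats real-valued networks and Gaussian changes. Appendix B bounds the effect of one observation on a pooled state. Appendices C and D prove the lower and upper bounds, and Appendix E proves Corollary 4.3.

## A ARCHITECTURAL AND DISTRIBUTIONAL DETAILS

### A.1 Real-Valued Pooling

**Proposition A.1.** *Fix $L$, $K>0$, and $\alpha\in(0,1]$. Suppose that each layer pools $d$ real coordinates by means, maxima, or softmax-weighted means, with values and logits bounded by $T^K$. Suppose that the values, logits, and decoder are $\alpha$-Hölder in the earlier pooled vectors, with constant $T^K$ in the sup norm. Then a pooling network of depth $L$ and width $O(d\log T)$ reproduces the output within $1/T$. It is additive if only means are used.*

*Proof.* Let $\eta=T^{-K'}$. For means and maxima, round the values to multiples of $\eta$. Represent sums exactly, modulo a sufficiently large integer of size polynomial in $T$.

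For softmax we use binned summation (Demmel & Nguyen, 2015). Given a logit $a_t$ and value $v_t$, write $e^{a_t}=\eta^{-j_t}y_t$ with $j_t\in\mathbb Z$ and $1\le y_t<1/\eta$. Round $(y_t,y_tv_t)$ to multiples of $\eta$. Store the largest level $j$ seen and the sums of the rounded pairs at each of the levels $j$ and $j-1$. Merging these states is associative and commutative, and a state needs $O(\log T)$ bits. The discarded terms have total relative weight at most $T\eta$, so the weighted mean is recovered within $CT^{K+1}\eta$.

Each exact pooling operation is $(1+2T^K)$-Lipschitz in its values and logits. The largest error through layer $l$ therefore satisfies $\epsilon_l\le T^C(\eta+\epsilon_{l-1}^\alpha)$, with $\epsilon_0=0$ and $C$ independent of $K'$. Taking $K'$ large completes the proof. □

### A.2 Gaussian Exponent

Half-spaces normal to a direction with variance ratio $\lambda$ give $\Phi(\epsilon)\ge\epsilon^{1/\lambda+o(1)}$.

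Conversely, suppose that $0<1-1/a<1/\lambda$. Then $a\Sigma_1^{-1}+(1-a)\Sigma_0^{-1}$ is positive definite, so $dQ/dP\in L^a(P)$. Hölder's inequality gives $Qf\le C(Pf)^{1-1/a}$ for $0\le f\le1$. The same holds with $P,Q$ exchanged. Hence $\beta_0=1/\lambda$.

## B SENSITIVITY OF A POOLED STATE

Put $R:=(P\wedge Q)/\theta_0$ and $\bar P:=(P+Q)/2$. Distances between random variables refer to their laws. We write $\mathrm{Ent}$ for entropy in nats and $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, so that $H^2\le\mathrm{KL}$.

Fix $s\in(0,\beta_0)$ with $s\ne1/2$. For $v\ge2$, define

$$\delta(v):=\begin{cases}v^{-s},&s<1/2,\\ (v\log v)^{-1/2},&s>1/2.\end{cases}$$

Split any $0\le f\le1$ according to which of $P,Q$ has the smaller density. Each piece has expectation at most $Rf$ under one of the two laws. Consequently,

$$\bar Pf\le2\Phi(Rf)\le C(Rf)^s.\tag{1}$$

### B.1 A Stam-Type Inequality for Monoids

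**Lemma B.1.** *Let $Y_1,\dots,Y_q$ be independent in a finite commutative monoid, and let $Y=\bigoplus_iY_i$. For elements $g,g'$, put $H_i=H(g\oplus Y_i,g'\oplus Y_i)$ and $\bar H^2=q^{-1}\sum_iH_i^2$. Then*

$$\mathrm{TV}(g\oplus Y,g'\oplus Y)\le2\bar H/\sqrt q+2\bar H^2.$$

*Proof.* Let $\mu_i,\nu_i$ be the laws of $g\oplus Y_i$ and $g'\oplus Y_i$. Write

$$\nu_i-\mu_i=\sigma_i\mu_i+r_i,\qquad \sigma_i=\min(\nu_i/\mu_i,2)-1,\qquad r_i=(\nu_i-2\mu_i)_+,$$

with $\sigma_i=0$ where $\mu_i=0$. For $x\ge0$, we have $(\min(x^2,2)-1)^2\le6(x-1)^2$ and $(x^2-2)_+\le2(x-1)^2$. Thus

$$\textstyle\sum\sigma_i^2\mu_i\le6H_i^2,\qquad\big|\sum\sigma_i\mu_i\big|=\sum r_i\le2H_i^2.$$

For $|f|\le1$, commutativity lets us combine any chosen $Y_i$ with $g$ or $g'$ first. Hence, for every $i$,

$$\mathbb Ef(g'\oplus Y)-\mathbb Ef(g\oplus Y)\le\mathbb E[\sigma_i(g\oplus Y_i)f(g\oplus Y)]+2H_i^2.$$

Average over $i$. The variables $\sigma_i(g\oplus Y_i)$ are independent, so their average has $L^1$ norm at most $\sqrt{6/q}\,\bar H+2\bar H^2$. Taking half the supremum over $f$ proves the claim. □

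### B.2 Average Effect of One Observation

**Lemma B.2.** *Let $G$ be a commutative monoid with $|G|\le2^B$, $B\ge1$, and let $\phi_1,\dots,\phi_n:\mathcal X\to G$. Let $A\subseteq[n]$ contain each index independently with probability $\theta$, and let $\xi_i$ be i.i.d. with law $R$. With $A$ held fixed, set*

$$Z_t=\bigoplus_{i\in A\setminus\{t\}}\phi_i(\xi_i),\qquad d_t(x,x';A)=\mathrm{TV}\big(\phi_t(x)\oplus Z_t,\ \phi_t(x')\oplus Z_t\big).$$

*If $v:=\theta n/B\ge2$, then*

$$\bar d:=\frac1n\sum_t\mathbb E_A\iint d_t(x,x';A)\,\bar P(dx)R(dx')\le C\delta(v).$$

*Proof.* We may assume that $v$ is large.

**Step 1: Random ordering.** Let $N=\lfloor\theta n/8\rfloor\asymp vB$. By Chebyshev's inequality, $|A\setminus\{t\}|\ge2N$ except with probability $C/v$. Pooling in a further independent term cannot increase total variation. At an additive cost $C/v$, we may therefore replace $A\setminus\{t\}$ by a uniform $2N$-subset of $[n]\setminus\{t\}$.

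Let $\pi$ be a uniform permutation of $[n]$, and put $M_j=\bigoplus_{i\le j}\phi_{\pi(i)}(\xi_i)$. For $1\le r<N$ and $j=N-r$, define

$$I_r:=I(\xi_j;M_N\mid M_{j-1},\pi)=\mathrm{Ent}(M_N\mid M_{j-1},\pi)-\mathrm{Ent}(M_N\mid M_j,\pi).$$

The equality holds because, given $\pi$, the state $M_N$ depends on $(M_{j-1},\xi_j)$ only through $M_j$. Telescoping gives $\sum_rI_r\le B$.

**Step 2: A bound from each scale.** Fix $r$ and let $q=\lfloor N/r\rfloor$. Let $Y_1,\dots,Y_q$ pool the successive groups of $r$ terms after index $j$. Conditionally on $(\pi,M_{j-1},x,x')$, apply Lemma B.1 with

$$g=M_{j-1}\oplus\phi_{\pi(j)}(x),\qquad g'=M_{j-1}\oplus\phi_{\pi(j)}(x').$$

This uses at most $2N$ indices besides $t=\pi(j)$. By convexity, conditioning on $M_{j-1}$ only increases the average distance.

First let $x,x'$ be independent with law $R$. Comparing both conditional laws with their $R$-mixture and using $H^2\le\mathrm{KL}$ gives $\mathbb EH_1^2\le4I_r$. Since $\pi$ is uniform, the same bound holds for every group, and $\mathbb E\bar H^2\le4I_r$.

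Now let $x\sim\bar P$. Apply (1) after integrating out the other variables. With Markov's inequality, this gives

$$\mathbb E\bar H^2\le CI_r^s,\qquad \mathbb E\bar H\le\int_0^{\sqrt2}\min\{1,C(I_r/y^2)^s\}\,dy\le CI_r^{\min(s,1/2)}.$$

Hence, for every $r$,

$$\bar d\le C\big\{\sqrt{r/N}\,I_r^{\min(s,1/2)}+I_r^s+1/v\big\}.\tag{2}$$

**Step 3: Choosing the scale.** If $s<1/2$, use (2) with an $r$ satisfying $I_r\le B/(N-1)\le C/v$.

If $s>1/2$, fix $\eta>0$ with $(1-\eta)s>1/2$. The sum of $1/r$ over $Nv^{-\eta}\le r<N$ is at least $c\log v$. Some $r$ in this range therefore has $rI_r\le CB/\log v$. For this $r$,

$$rI_r/N\le C/(v\log v),\qquad I_r^s\le Cv^{-(1-\eta)s}.$$

Substitution into (2) finishes the proof. □

## C LOWER BOUNDS

### C.1 Eliminating One Layer

For $0\le\gamma\le\theta_0/2$, define a problem $\Pi(n,\gamma)$ as follows. The location $\tau$ is uniform on $[n]$. Each position is independently *erased* with probability $\gamma$. The remaining observations are independent given $\tau$, with laws

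$$P_\gamma=\frac{P-\gamma R}{1-\gamma}\quad(t\le\tau),\qquad Q_\gamma=\frac{Q-\gamma R}{1-\gamma}\quad(t>\tau).$$

A network knows the erased set and pools over its complement. Its *size* is $\sum_l\log_2|G_l|$.

**Lemma C.1.** *Consider a network for $\Pi(n,\gamma)$ of depth $L\ge1$ and size at most $\bar B$, where $\bar B\ge1$. Let $h\in[n]$, $\theta\ge0$, and $\gamma+\theta\le\theta_0/2$. There is a network for $\Pi(h,\gamma+\theta)$ of depth $L-1$ and size at most $\bar B$, additive if the original is, such that the total variation distance between their errors $\widehat\tau-\tau$ is at most*

*(a) $Ch\,\delta(\theta n/\bar B)$, if $\theta n/\bar B\ge2$ and $s$ is as in Appendix B;*

*(b) $Ch\sqrt{\bar B/n}$, if the network is additive and $\gamma=\theta=0$.*

*The constant does not depend on $L$.*

*Proof.* **Step 1: Isolating a window.** Mark each position independently as erased, *mask*, or *signal*, with probabilities $\gamma$, $\theta$, and $1-\gamma-\theta$. Draw masks from $R$, and signals from $P_{\gamma+\theta}$ or $Q_{\gamma+\theta}$ according to $\tau$. Hiding the distinction between masks and signals recovers $\Pi(n,\gamma)$.

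Cut $[n]$ into $\lfloor n/h\rfloor$ windows of length $h$ and a remainder. Condition $\tau$ to avoid the remainder. This costs at most $h/n$, which both bounds absorb. Let $W$ be the window containing $\tau$, so that $\Pr(t\in W)\le2h/n$ for each $t$.

Let $\Omega$ consist of $\omega$, $W$, and all marks. Let $X^{\rm in}$ be the signals in $W$, and $X^{\rm out}$ all other observations. Given $\Omega$, the vector $X^{\rm out}$ is independent of $(\tau,X^{\rm in})$. Write $S_1=S^{\rm in}\oplus S^{\rm out}$ accordingly. For a law $\nu_\Omega$ depending only on $\Omega$, put

$$\Delta:=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(S_1\mid\Omega,\tau,X^{\rm in}),\ \nu_\Omega\big).$$

**Step 2: Simulation with error $\Delta$.** Given an instance of $\Pi(h,\gamma+\theta)$, place it in a uniform window. Use shared randomness to complete $\Omega$ and to draw $\widetilde S\sim\nu_\Omega$. If $L=1$, apply the original decoder to $\widetilde S$.

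Otherwise, let the first layer pool the pairs $(\phi_{1,t}(X_t,\omega),\phi_{2,t}(X_t,\widetilde S,\omega))$ in $G_1\times G_2$. This reveals $S^{\rm in}$. With a shared seed, sample $X^{\rm out}$ from its law given $\Omega$, conditioned on $S^{\rm in}\oplus S^{\rm out}=\widetilde S$. Choose it arbitrarily if this event is null. The state $S_2$ can now be computed. Each later state needs one pooling over $X^{\rm in}$, since the outer contribution is known. In either case, subtract the window offset from the output.

In the original experiment, $X^{\rm out}$ given $(\Omega,\tau,X^{\rm in},S_1)$ follows exactly this conditional law, with $S_1$ in place of $\widetilde S$. The experiments thus differ only in how the first state is drawn, and their distance is at most $\Delta$.

**Step 3: Proof of (a).** Let $\nu_\Omega$ be the law of $S_1$ given $\Omega$ when $X^{\rm in}$ is replaced by independent draws from $R$.

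Condition on $\omega$ and the erased set. This fixes the first-layer features. Give erased positions the identity as their feature. The mask set may then be treated as the set $A$ of Lemma B.2, with inclusion probability $\theta/(1-\gamma)\ge\theta$. Replacing the inner observations one at a time yields

$$\Delta\le\mathbb E\sum_{t\in W,\ t\text{ signal}}\int d_t(X_t,x';A)\,R(dx').$$

Given $\tau$ and $A\setminus\{t\}$, the subprobability law of $X_t$ on the event that $t$ is a signal is at most $4\bar P$. Since $W$ is independent of the marks, $\Delta\le8h\,\mathbb E\bar d$. Lemma B.2 gives (a).

**Step 4: Proof of (b).** Fix $\omega$ and write $\phi_i=\phi_{1,i}$. For independent $\xi_i\sim P$ and $\xi_i'\sim Q$, put

$$U_t=\sum_{i\le t}\phi_i(\xi_i),\qquad V_t=\sum_{i>t}\phi_i(\xi_i').$$

Given $\tau=t$, the state $S_1$ has the law $\nu_t$ of $U_t+V_t$. Translations in a group preserve entropy, so

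$$a_t:=I(\xi_t;U_t)=\mathrm{Ent}(U_t)-\mathrm{Ent}(U_{t-1}),\qquad a_t':=I(\xi_t';V_{t-1})=\mathrm{Ent}(V_{t-1})-\mathrm{Ent}(V_t).$$

Each sequence sums to at most $\bar B$. For $t\in W=(w,w+h]$, data processing gives

$$I(X_W;S_1\mid\tau=t)\le\mathrm{Ent}(U_t)-\mathrm{Ent}(U_w)+\mathrm{Ent}(V_t)-\mathrm{Ent}(V_{w+h})\le\sum_{i\in W}(a_i+a_i').\tag{3}$$

Next compare both $\nu_i$ and $\nu_{i-1}$ with $U_{i-1}+\phi_i(x)+V_i$, where $x\sim R$. Since $R\le P/\theta_0$ and $R\le Q/\theta_0$, Pinsker's inequality gives

$$\mathrm{TV}(\nu_i,\nu_{i-1})\le\theta_0^{-1}\big(\sqrt{a_i}+\sqrt{a_i'}\big).\tag{4}$$

Take $\nu_\Omega=\nu_w$. Apply Pinsker's inequality to (3), sum (4) over the window, and use Cauchy–Schwarz:

$$\Delta\le C\,\mathbb E\sum_{i\in W}\big(\sqrt{a_i}+\sqrt{a_i'}\big)\le Ch\sqrt{\bar B/n}.\qquad\square$$

### C.2 Iteration

Observations outside $J_T$ are independent of $\tau$ and of those inside, so they can be absorbed into $\omega$. The original task thus reduces to $\Pi(n_0,0)$ with $n_0=|J_T|\asymp T$. Set

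$$v_l=\frac{\theta_0n_{l-1}}{2L^2B},\qquad n_l=\left\lfloor\frac{c}{L\,\delta(v_l)}\right\rfloor,$$

with $n_l=0$ if $v_l<2$. For additive networks we may take $\delta(v)=v^{-1/2}$. We claim that

$$\{\mathbb E(\widehat\tau-\tau)^2\}^{1/2}\ge c'(1+n_L),\tag{5}$$

where $c,c'$ do not depend on $L$.

Suppose that $n_L\ge8$. Apply Lemma C.1 successively with $h=n_1,\dots,n_L$, $\bar B=LB$, and $\theta=\theta_0/(2L)$, or $\theta=0$ in the additive case. For small $c$, the total distance is at most $1/4$. The final network has depth zero, so its error is at most $n_L/16$ with probability at most $1/4$. The original error therefore exceeds $n_L/16$ with probability at least $1/2$.

If $n_L<8$, pair adjacent values of $\tau$. Their data laws have overlap $\theta_0$, and $(y-t)^2+(y-t-1)^2\ge1/2$ for every $y$. This gives a constant lower bound and completes (5).

*Lower bounds in Theorem 4.1.* Take $0<s<\beta$, or $s=1/2$ in the additive case. The recursion gives $1+n_l\ge c\{(1+n_{l-1})/B\}^s$, so (5) is at least $cF_L(s)$. For general networks, let $s\uparrow\beta$. If $\beta=0$, the constant lower bound suffices. □

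*Lower bound in Theorem 4.2(i).* Take $1/2<s<\beta_0$ and put

$$g_l=(mT)^{2^{-l}}/m,\qquad u=g_{L-1}/B.\tag{6}$$

Then $g_0=T$ and $g_l^2=g_{l-1}/m$. By (5), we may assume that $u$ exceeds a large constant. Then $g_{L-1}\ge m$ and $mg_{L-1}\ge T^{2^{1-L}}$, so $g_l\ge T^{2^{-L}}$ for all $l<L$.

For $1\le l<L$, the bound $n_{l-1}\ge cg_{l-1}$ implies $v_l\ge cg_l^2/\log T$. Hence $\log v_l\ge c\log T$ and $n_l\ge cg_l$. By induction $v_L\ge cu$, and so $n_L^2\ge cu\log u$. □

*Lower bound in Theorem 4.2(ii).* Keeping the dependence on $L$ gives $1+n_l\ge\{(1+n_{l-1})/(CL^4B)\}^{1/2}$. Thus $e_L\le M$ implies $T^{2^{-L}}\le CML^4B$.

If $L\le\log_2\log T$, then $L^4\le CB$, and so $2^L\ge c_M\log T/\log B$. Larger $L$ already satisfy the claimed bound. □

## D UPPER BOUNDS

### D.1 Refinement by Sums

A fixed window around a pilot estimate may miss $\tau$. We avoid this by using cells that grow with the distance from the pilot.

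**Lemma D.1.** *Let $n\le T$, $h\in[1,T]$, $t_0\in[0,T]$, and $B\ge C_0\log T$. For sequences of length $n$, there is a one-layer network on $\mathbb Z_{2^{\lfloor B\rfloor}}$ such that, for every $\tau\in\{0,\dots,n\}$,*

$$\mathbb E_\tau(\widehat\tau-\tau)^2\le C\psi(h/B)\,(1+|\tau-t_0|/h)^2.$$

*Proof.* Let $b=\lceil C_1\psi(h/B)\rceil$ and $z_t=1+|t-t_0|/h$. If $b>h^2$, output $t_0$. Assume from now on that $b\le h^2$.

**Step 1: Cells.** Let $i_0\ge0$ be the least integer with $2^{i_0}\ge h/b$. On each side of $t_0$, the ring $4^i\le z_t<4^{i+1}$ contains at most $4^{i+1}h$ positions.

For $i<i_0$, cut ring $i$ into intervals of at most $8^ib$ positions, with weights $w_t=1$. At most $10\cdot2^{-i}h/b$ such cells are needed. The remaining positions on each side form one cell, with weights $w_t=\lceil((T+1)/z_t)^{3/4}\rceil$.

Choose a set $E$ with $P(E)\ne Q(E)$, and record $\sum w_t\mathbf 1_E(X_t)$ over each cell. These counts need

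$$C(h/b)\log(2b)+C\log T\le B$$

bits when $C_1$ and $C_0$ are large. Mixed-radix packing turns them into a single sum.

Let $a_t$ be the weights normalized to have unit $\ell_2$ norm on each cell. Each outer cell has $\sum z_t^{-3/2}\le8h2^{-i_0}\le8b$. Thus, on all cells,

$$a_t\ge z_t^{-3/4}/(6\sqrt b).\tag{7}$$

**Step 2: Least squares.** Put $Y_t=\{\mathbf 1_E(X_t)-Q(E)\}/\{P(E)-Q(E)\}$, so that $\mathbb E_\tau Y_t=\mathbf 1\{t\le\tau\}$. For each cell $J$, the counts determine $U_J=\sum_{t\in J}a_tY_t$. Let $\mu_J(r)=\sum_{t\in J,\,t\le r}a_t$, and let $\widehat\tau$ minimize $\|U-\mu(r)\|_2$ over $r\in\{0,\dots,n\}$.

By Hoeffding's inequality, every unit projection of $\zeta=U-\mu(\tau)$ has tail at most $2e^{-cx^2}$. Put $D=\|\mu(\widehat\tau)-\mu(\tau)\|_2$.

Fix a side of $\tau$, and suppose that the positions between $\tau$ and $\widehat\tau$ meet $k$ cells. Then $\mu(\widehat\tau)-\mu(\tau)$ lies in a fixed space $V_k$ of dimension at most three, spanned by the two end coordinates and the vector of the full cells between them. Each full cell has coordinate $\sum a_t\ge1$ in absolute value, so $D^2\ge k-2$. Optimality of $\widehat\tau$ gives $D\le2\|\mathrm{proj}_{V_k}\zeta\|_2$. Therefore

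$$\Pr(D\ge x)\le C\sum_{k\ge1}e^{-c\max(x^2,\,k-2)}\le Ce^{-c'x^2}.$$

It follows that $\Lambda:=\|\mu(\widehat\tau)-\mu(\tau)\|_1\le2D+D^2$ has bounded moments of every order.

**Step 3: Conversion to time.** Let $y=|\widehat\tau-\tau|$. Since $\Lambda$ is the sum of $a_t$ over the $y$ intervening positions, (7) gives

$$y\le6\sqrt b\,\Lambda\,(z_\tau+y/h)^{3/4}.$$

If $y/h\le z_\tau$, then $y\le12\sqrt b\,\Lambda z_\tau$. Otherwise $y\le(12\Lambda)^4b^2/h^3\le(12\Lambda)^4\sqrt b$. Hence $\mathbb Ey^2\le Cbz_\tau^2$. □

**Remark D.2.** With singleton cells, $\widehat\tau$ maximizes the CUSUM $\sum_{t\le r}(Y_t-1/2)$, and $|\widehat\tau-\tau|=D^2$. Step 2 then recovers the classical $O(1)$ mean squared error.

*Upper bounds in Theorem 4.2, and in Theorem 4.1 for exponent $1/2$.* Define

$$\bar e_0=T,\qquad\bar e_l=\min\{T,\ C\psi(\bar e_{l-1}/B)^{1/2}\}.$$

We show by induction that additive depth $l$ achieves root mean squared error $\bar e_l$ for all $n\le T$ and all $\tau$, with $C$ independent of $l$. All estimates are clipped to $[0,T]$.

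Run the network of depth $l-1$ on the odd positions. It returns a pilot $t_0$ for $\lceil\tau/2\rceil$, independent of the even positions given $\tau$. Apply Lemma D.1 to the even positions, whose change point is $\lfloor\tau/2\rfloor$, with $h=\bar e_{l-1}$. The last factor in the lemma has expectation at most 9. Doubling the resulting estimate completes the induction.

Since $\psi(y/B)\le1+Cy/m$ for $y\le T$, we obtain $\bar e_l\le C(1+g_l)$ in the notation of (6). This gives the rate $T^{o(1)}F_L(1/2)$. Using it at $l=L-1$ and applying the recursion once more gives $\bar e_L^2\le C\psi(u)$, which proves part (i).

Finally, $\bar e_l\le C\sqrt{\bar e_{l-1}}$, so $\bar e_l\le C^2T^{2^{-l}}$. After $\lceil\log_2(\log T/\log B)\rceil$ layers, the error is at most $C^2B$. One further layer makes it $O(1)$, which proves part (ii). □

### D.2 Refinement by Maxima

*Upper bound in Theorem 4.1 for $\beta_0<1/2$.* Fix $s\in(\beta_0,1/2)$, so that $\Phi(\epsilon)\ge c\epsilon^s$ on $(0,1]$.

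**Step 1: One layer.** Suppose that $\tau$ lies in a fixed interval $J$ of $n$ positions. Set

$$K=\lceil4\log_2T\rceil,\qquad N=\left\lfloor\frac{B}{K\log_2(T+1)}\right\rfloor,\qquad b=\left\lceil\max\Big\{\frac n{NK},\,C_1K^2\Big\}\right\rceil.$$

Reversing time if necessary, choose $0\le f\le1$ with $Pf\le1/(2b)$ and $Qf\ge cb^{-s}$. For large $C_1$, we have $g:=\lceil K/Qf\rceil\le b$. Using $\omega$, let each position $t$ *fire* independently with probability $f(X_t)$.

Cut $J$ into at most $N$ blocks of length $Kb$, the last possibly shorter. Record the first firing time in each block and each residue class modulo $K$. This is coordinatewise max pooling of negated times, and it uses at most $B$ bits. A block *completes* when all its $K$ classes have fired. Output the earliest completion time, or $\max J$ if no block completes.

**Step 2: Accuracy.** Each class in each block fires by time $\tau$ with probability at most $1/2$. The probability that some block completes by time $\tau$ is therefore at most $N2^{-K}\le T^{-3}$.

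The output never exceeds $\max J$. If $\tau+2Kg\le\max J$, then $(\tau,\tau+2Kg]$ contains $Kg$ consecutive positions of one block. All classes fire there, except with probability at most $Ke^{-K}\le T^{-3}$. In either case, with probability at least $1-2T^{-3}$,

$$|\widehat\tau-\tau|\le2Kg\le C(\log T)^3(1+n/B)^s.$$

**Step 3: Iteration.** Start with $n_0=T$. After layer $l$, pass to an interval around the estimate with the deterministic length

$$n_l=\min\{T,\ \lceil C(\log T)^3(1+n_{l-1}/B)^s\rceil\}.$$

There are at most $T$ intervals of each length. A union bound therefore covers their data-dependent choice, with total failure probability at most $2LT^{-2}$. Failure contributes $O(1)$ to the mean squared error. On success, the error is at most $(\log T)^{O(1)}F_L(s)$. Letting $s\downarrow\beta_0$ completes the proof. □

## E SEQUENCE INFORMATION LOSS

*Proof of Corollary 4.3.* Orthogonality of conditional expectations gives

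$$T^2\varepsilon_{\rm seq}^2(p,T)=\max_{k\le p}\big\{\mathbb E\,\mathrm{Var}(\tau\mid\mathcal P^k_{\rm enc})-\mathbb E\,\mathrm{Var}(\tau\mid\mathcal P^k)\big\}.\tag{8}$$

Choose finitely many sets whose probabilities distinguish all laws in the list. Their counts among the first and last $\lfloor\kappa T\rfloor$ observations identify the query's pair, except with probability $Ce^{-cT}$. By Remark D.2, the second term in (8) is therefore $O(1)$.

For the upper bound, include these counts in the first layer, and run the deterministic networks of Section D.1 for all listed pairs in parallel. This takes $O(\log T)$ bits per layer. Selecting the output for the identified pair bounds the first term in (8) by $CT^{2^{1-L}}$.

For the lower bound, condition on the query's pair. The context is then independent of the query and its change point, so it may serve as $\omega$. Hence $\mathbb E[\tau\mid\mathcal P^k_{\rm enc}]$ is the output of a pooling network on the query. Theorem 4.2 bounds the first term in (8) below by $cT^{2^{1-L}}$, uniformly in $k$. Subtracting $O(1)$ proves the result. □
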